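# Below $d+1$ Points: Dynamic Regret against a Completely Adaptive Adversary on Worst-Case Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In multi-point bandit convex optimization, a player picks $k$ points $y_{t,1},\dots,y_{t,k}$ of a convex set $\mathcal K\subset\mathbb R^d$ in each round. It pays the average of a loss $\ell_t$ over these points and learns only the $k$ values. A *completely adaptive* adversary chooses $\ell_t$ after seeing the points. We write $x_t^*$ for the minimizer of $\ell_t$ on $\mathcal K$, and limit the adversary by a path budget $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le P$.

**Definition 1.** The $k$-point dynamic regret and tracking error are
$$\mathrm{Reg}=\frac1k\sum_{t=1}^T\sum_{i=1}^k\big(\ell_t(y_{t,i})-\ell_t(x_t^*)\big),\qquad \mathrm{Err}=\frac1k\sum_{t=1}^T\sum_{i=1}^k\|y_{t,i}-x_t^*\|.$$

For strongly convex, smooth losses on any convex body, Kimpara [2020] states a regret bound of $O(P+\log T)$ with $d+1$ deterministic queries. That paper also asks what happens between one query and full information. We show that its guarantee fails by a polynomial factor once two queries are removed. Throughout, $d\ge3$ is fixed and constants depend on it.

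- **With $k\le d-1$,** every algorithm has regret $\Omega(\sqrt{TP})$ for $0<P\le T$, on a body depending on $P/T$. One body works for all $T$ and $P$, at the cost of a factor $\log^4(2T/P)$ (Theorem 1).
- **With $k\le d$,** the tracking error is $\Omega(\sqrt{TP})$, on a body depending on $P/T$ (Theorem 2).
- **With $k\ge\lceil d/2\rceil+1$,** a deterministic algorithm that knows $P\in[1/T,T]$ has regret and tracking error $\sqrt{TP}\,(T/P)^{o(1)}$ on every body. For $P=0$ it can achieve $O(1)$ (Theorem 3). We make no claim of computational efficiency.
- **With $2\le k\le\sqrt{d/8}$,** the regret is $\Omega(T^{1-192k^2/d})$ even for $P=0$, on a body depending on $T$ (Theorem 4). This is nearly linear when $k\ll\sqrt d$.

Thus the worst-case minimax regret is $\sqrt{TP}\,(T/P)^{o(1)}$ throughout the range $\lceil d/2\rceil+1\le k\le d-1$. At $k=d$ we determine the tracking error to the same precision, but leave the regret open. All the lower bounds allow randomized players and use quadratic losses with identity Hessian.

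The main example is a simplex of size $\rho$ on the boundary of $\mathcal K$, whose vertices are rounded by different amounts of order $\rho^2$. By moving the minimizer within one rounded vertex, the adversary can conceal forever which vertex it is. Each round then costs the player order $\rho$ and the adversary only order $\rho^2$.

The model and the $(d+1)$-point estimator come from Agarwal et al. [2010], who study static regret. With gradients, Mokhtari et al. [2016] bound the tracking error, and hence the regret, by $O(1+P)$. Yang et al. [2016] obtain the rate $\sqrt{TP}$ with two random queries that the adversary cannot see. Their nearly matching lower bound uses noisy gradients and losses that are not strongly convex. The lower bound of Zhao et al. [2021] restricts the path of an arbitrary comparator, and leaves the minimizers unrestricted. He and Zhang [2026] prove lower bounds with exact values and a common minimizer, for one query per round. None of these lower bounds covers our setting.

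## 2 Preliminaries

### 2.1 Problem Setting

Norms are Euclidean, $\mathcal B$ is the closed unit ball, and $\mathcal B(x,R)=x+R\mathcal B$.

**Assumption 1.** $\mathcal K$ is compact and convex, and $r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$ with $r>0$.

**Assumption 2.** On $\mathcal K$, each $\ell_t$ is $\mu$-strongly convex with $\mu>0$, is $L$-smooth, and has $\|\nabla\ell_t\|\le G$.

In particular $\mathrm{Reg}\le G\cdot\mathrm{Err}$. The player knows $\mathcal K$, $T$, $P$ and these constants, and submits its $k$ points simultaneously. The budget must hold on every play. The letters $c,C$ denote positive constants depending only on $d$ and, in Section 5, on $\mu,L,G,D$.

With $d+1$ queries, both measures are $O(1+P)$. Indeed, take step size $1/L$ and exploration radius of order $T^{-2}$ in Algorithm 2 of Kimpara [2020]. Each update is then within $O(1/T)$ of an exact projected gradient step, which contracts the distance to $x_t^*$ [Mokhtari et al., 2016, Proposition 2].

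### 2.2 Indistinguishable Adversaries

Call a body *standard* if $\frac12\mathcal B\subseteq\mathcal K\subseteq2\mathcal B$. Our adversaries answer queries $y_1,\dots,y_k$ with a loss
$$\ell^\theta(x)=\tfrac12\|x-\theta\|^2-\tfrac12\|y_1-\theta\|^2,\qquad\|\theta\|\le3.\tag{1}$$
On a standard body, this loss has $\mu=L=1$, $G=5$ and minimizer $\operatorname{proj}_{\mathcal K}\theta$. Against a deterministic player, the whole sequence can be computed before play begins.

**Lemma 1.** Let $Q_0,\dots,Q_m\subseteq\mathcal K$ have diameter at most $\delta$. Suppose that for every list of queries there are $\theta_0,\dots,\theta_m\in3\mathcal B$ with
$$\operatorname{proj}_{\mathcal K}\theta_i\in Q_i,\qquad\langle\theta_i-\theta_j,\,y_l-y_1\rangle=0\quad\text{for all }i,j,l.$$
Let adversary $i$ always answer with $\ell^{\theta_i}$. Then each adversary has path length at most $T\delta$. For each random seed, the player makes the same queries against all of them.

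*Proof.* The minimizers of adversary $i$ stay in $Q_i$. The observed values $\frac12\|y_l\|^2-\frac12\|y_1\|^2-\langle\theta_i,y_l-y_1\rangle$ do not depend on $i$, so the second claim follows by induction on the round. □

## 3 A lower bound with $d-1$ queries per round

Put $m=d-1$, and let $u_0,\dots,u_m\in\mathbb R^m$ be the unit vertices of a regular simplex centered at $0$. We use two facts about them.

- For any reals $a_i$, the vector $w=\frac m{m+1}\sum_i a_iu_i$ has $\langle w,u_i\rangle=a_i+\mathrm{const}$ and $\|w\|\le m\max_i|a_i|$.
- For a unit vector $v$, the numbers $v_i=\langle v,u_i\rangle$ have mean $0$ and mean square $1/m$. Hence $\max_i|v_i-v_j|\ge1/\sqrt m$ for every $j$.

The rounded vertices will have support functions proportional to
$$h_i(\eta)=\langle\eta,u_i\rangle+\frac{\varepsilon i}2\|\eta\|^2,\qquad i=0,\dots,m.$$
We need two lemmas. The first says that in every direction there is a line along which each $h_i$ is somewhere the largest. The second turns such lines into adversaries.

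**Lemma 2.** There are $\varepsilon_0,b\in(0,1]$, depending only on $m$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and every unit $v\in\mathbb R^m$, some line parallel to $v$ contains points $\eta_0,\dots,\eta_m$ of norm at most $\frac12$ with
$$h_i(\eta_i)-h_j(\eta_i)\ge b\,(\varepsilon+|v_i-v_j|)\qquad\text{for all }j\ne i.$$

*Proof.* It suffices to obtain $\|\eta_i\|\le C$, because the identity $h_i^{\varepsilon}(\lambda\eta)=\lambda h_i^{\lambda\varepsilon}(\eta)$ lets us rescale. Let $H\ge m+1$ be a constant to be fixed below. The constants $C$ in this proof do not depend on $H$. We assume $H^m\varepsilon\le1$.

*Grouping the indices.* The sorted numbers $v_i$ have $m$ consecutive gaps. So one of the intervals $(H^l\varepsilon,H^{l+1}\varepsilon]$, $0\le l\le m$, contains no gap. Call it $(\Delta,H\Delta]$.

Cut the sorted list at the gaps exceeding $H\Delta$, and number the groups $g=1,2,\dots$ in increasing order. Let $g(i)$ be the group of $i$, and let $\bar v_g$ be the least value in group $g$. Then
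$$0\le v_i-\bar v_{g(i)}\le m\Delta,\qquad \bar v_{g+1}-\bar v_g>H\Delta.$$

*Separating the groups.* Set $\alpha_1=0$ and $\alpha_{g+1}=\alpha_g-(g+\frac12)(\bar v_{g+1}-\bar v_g)$. Summing consecutive differences gives
$$(\alpha_g+s\bar v_g)-(\alpha_{g'}+s\bar v_{g'})\ge\tfrac14|\bar v_g-\bar v_{g'}|\qquad\text{whenever }|s-g|\le\tfrac14.\tag{2}$$
Choose $w^0$ with $\langle w^0,u_i\rangle=\alpha_{g(i)}+\mathrm{const}$ and $\|w^0\|\le C$.

*Separating within a group.* Define
$$f_i(s)=s(v_i-\bar v_{g(i)})+\frac{\varepsilon i}2\|w^0+sv\|^2.$$
On $[0,m+2]$ we have $|f_i|\le C\Delta$. For $i\ne j$, the function $f_i'-f_j'$ is affine with slope $\varepsilon(i-j)$. So $|f_i'-f_j'|\ge\tau\varepsilon$ outside an interval of length $2\tau$. For a small $\tau=\tau(m)$, each window $[g-\frac14,g+\frac14]$ therefore contains an interval $I_g$ of length $\tau$ on which this holds for all pairs.

List group $g$ as $i_1,\dots,i_n$ in increasing order of $f_i'$ on $I_g$, and divide $I_g$ into $n$ equal parts. Starting from $\beta_{i_1}=0$, choose constants so that $\beta_{i_l}+f_{i_l}$ and $\beta_{i_{l+1}}+f_{i_{l+1}}$ agree at the $l$-th division point. Let $s_{i_l}$ be the midpoint of the $l$-th part. Then $|\beta_i|\le C\Delta$, and for distinct $i,j$ in one group,
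$$\beta_i+f_i(s_i)-\beta_j-f_j(s_i)\ge\frac{\tau^2\varepsilon}{2(m+1)}.\tag{3}$$

*Combining the two.* Choose $w^1$ with $\langle w^1,u_i\rangle=\beta_i+\mathrm{const}$ and $\|w^1\|\le C\Delta$. Put $\eta_i=w^0+w^1+s_iv$, so that $\|\eta_i\|\le C$. Up to a term independent of $j$ and an error of at most $C\varepsilon\Delta$, the value $h_j(\eta_i)$ equals
$$\alpha_{g(j)}+s_i\bar v_{g(j)}+\beta_j+f_j(s_i).$$

If $g(i)\ne g(j)$, then (2) gives $h_i(\eta_i)-h_j(\eta_i)\ge\frac14|\bar v_{g(i)}-\bar v_{g(j)}|-C\Delta$. Fix $H\ge8C$. The difference is then at least
$$\tfrac18|\bar v_{g(i)}-\bar v_{g(j)}|\ge\tfrac1{16}(\varepsilon+|v_i-v_j|).$$
If $g(i)=g(j)$, then (3) gives a difference of at least $\tau^2\varepsilon/(4(m+1))$ once $\varepsilon_0$ is small. This suffices, since here $|v_i-v_j|\le mH^m\varepsilon$. □

We now build the rounded simplex. Take a unit vector $e\in\mathbb R^d$ and identify $e^\perp$ with $\mathbb R^m$. For $0<\varphi\le\frac14$ and $0<\varepsilon\le1/(2m)$, set $\rho=b\varphi\varepsilon/(12m)$ and
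$$p_i(\zeta)=e+\rho(u_i+\varepsilon i\zeta)-\frac{\varphi\rho\varepsilon i}2\|\zeta\|^2e,\qquad Q_i=\operatorname{conv}\{p_i(\zeta):\zeta\in e^\perp,\ \|\zeta\|\le1\}.$$
Write $F(e,\varphi,\varepsilon)=\bigcup_iQ_i$. Each $Q_i$ lies in $\mathcal B(e,2\rho)$ and has diameter at most $3m\rho\varepsilon\le\varepsilon^2$. For $n(\eta)=e+\varphi\eta$ with $\eta\in e^\perp$, we have
$$\langle n(\eta),p_i(\zeta)-e\rangle=\varphi\rho\Big(h_i(\eta)-\frac{\varepsilon i}2\|\eta-\zeta\|^2\Big).\tag{4}$$
So when $\|\eta\|\le1$, the maximum of $\langle n(\eta),x-e\rangle$ over $Q_i$ is $\varphi\rho h_i(\eta)$.

**Lemma 3.** There is $\varepsilon_1=\varepsilon_1(d)\in(0,1]$ such that the following holds for $\varepsilon\le\varepsilon_1$. Let $\mathcal K=\operatorname{conv}(F(e,\varphi,\varepsilon)\cup W)$ be standard, where $W$ is compact and
$$\langle n(\eta),x-e\rangle\le-\varphi\rho\qquad\text{for all }x\in W,\ \|\eta\|\le1.\tag{5}$$
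If $k\le d-1$, then against every algorithm some adversary with path length at most $\varepsilon^2T$ forces $\mathbb E\,\mathrm{Reg}\ge c\varphi^2\varepsilon T$.

*Proof.* The differences of the queries span at most $m-1$ dimensions, so some unit $v\in e^\perp$ is orthogonal to all of them. Take the points $\eta_i$ from Lemma 2 and set $\theta_i=e+n(\eta_i)$. The differences $\theta_i-\theta_j$ are parallel to $v$.

We first check that $\operatorname{proj}_{\mathcal K}\theta_i\in Q_i$. Let $z=\operatorname{proj}_{Q_i}\theta_i$. Since $\|z-e\|\le2\rho$ and $\langle z-e,e\rangle\le0$, the vector $\theta_i-z$ is a positive multiple of some $n(\zeta)$ with
$$\|\zeta-\eta_i\|\le3\rho/\varphi\le b\varepsilon/4.$$
Each $h_j$ is $2$-Lipschitz on the unit ball, so $h_i(\zeta)=\max_jh_j(\zeta)$. This maximum is nonnegative because $\sum_ju_j=0$. The point $z$ maximizes $\langle n(\zeta),\cdot\rangle$ over $Q_i$. By (4) and (5) it also does so over $\mathcal K$, so $z=\operatorname{proj}_{\mathcal K}\theta_i$. Hence Lemma 1 applies.

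Next, for $y\in\mathcal K$, comparison with the point $p_i(\eta_i)$ gives
$$\ell^{\theta_i}(y)-\min_{\mathcal K}\ell^{\theta_i}\ge\Gamma_i(y)-2\rho^2,\qquad\Gamma_i(y):=\varphi\rho h_i(\eta_i)-\langle n(\eta_i),y-e\rangle.$$
On $Q_j$, Lemma 2 gives $\sum_i\Gamma_i\ge\varphi\rho b\max_i|v_i-v_j|\ge\varphi\rho b/\sqrt m$. The same lower bound holds on $W$ by (5). Since the sum is affine, the bound holds on all of $\mathcal K$.

For small $\varepsilon_1$, the term $2(m+1)\rho^2$ is at most half of this bound. So every query has excess loss at least $c\varphi\rho$ on average over the $m+1$ adversaries. They all face the same queries, so one of them forces expected regret at least $c\varphi\rho T$. Substituting $\rho$ finishes the proof. □

**Theorem 1.** Let $k\le d-1$.

(a) For $0<P\le T$, there is a standard body on which every algorithm has $\mathbb E\,\mathrm{Reg}\ge c\sqrt{TP}$ against some completely adaptive adversary with budget $P$ and losses (1).

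(b) There is a single standard body on which, for all $0<P\le T$, the same holds with the bound $c\sqrt{TP}/\log^4(2T/P)$.

*Proof.* (a) Apply Lemma 3 with $W=\frac12\mathcal B$, $\varphi=\frac14$ and $\varepsilon=\varepsilon_1\sqrt{P/T}$. The left side of (5) is at most $-\frac38$.

(b) For $j\ge j_0$, put
$$e_j=(\cos\tfrac1j,\sin\tfrac1j,0,\dots,0),\qquad\varphi_j=\frac1{16j^2},\qquad F_j=F(e_j,\varphi_j,2^{-j}).$$
Let $\mathcal K$ be the closed convex hull of $\frac12\mathcal B$ and all the $F_j$.

For $i\ne j$, write $l=\min(i,j)$ and $\Delta=\|e_i-e_j\|$. Then $\Delta\ge1/(4l^2)\ge4\varphi_j$. For $x\in F_i$ and $\eta\perp e_j$ with $\|\eta\|\le1$,
$$\langle e_j+\varphi_j\eta,\,x-e_j\rangle\le-\frac{\Delta^2}2+\varphi_j\Delta+4\cdot2^{-i}\le-\frac1{64l^4}+4\cdot2^{-l}\le-2^{-j},$$
provided $j_0$ is large. So Lemma 3 applies to every $F_j$, with $W$ the closure of the union of the other pieces. Choose $j=j_0+\lceil\frac12\log_2(T/P)\rceil$. □

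## 4 $d$ point feedback

With $d$ queries, the unobserved direction need not lie in $e^\perp$. Two vertices can still be kept indistinguishable. It follows that a bound $\mathrm{Err}=O(1+P)$, uniform over standard bodies, requires exactly $d+1$ queries.

**Theorem 2.** Let $k\le d$ and $0<P\le T$. There is a standard body on which every algorithm has $\mathbb E\,\mathrm{Err}\ge c\sqrt{TP}$ against some completely adaptive adversary with budget $P$ and losses (1).

*Proof.* By compactness and the strict triangle inequality, there is $c_1>0$ such that
$$\tfrac12\big(\|n+v/10\|+\|n-v/10\|\big)\ge\|n\|+2c_1\tag{6}$$
whenever $\|v\|=1$, $\|n\|\le2$ and $\operatorname{dist}(n,\mathbb Rv)\ge0.02$.

Fix orthonormal vectors $e,u$. Let $\rho=c_2\sqrt{P/T}$ and $\delta=5\rho^2/c_1$, where $c_2$ is a small constant. Put
$$Q_0=\{e\},\qquad Q_1=\mathcal B(e+\rho u,\delta),\qquad\mathcal K=\operatorname{conv}(\tfrac12\mathcal B\cup Q_0\cup Q_1).$$
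The support functions of $Q_1$ and $Q_0$ differ by $f(n)=\rho\langle n,u\rangle+\delta\|n\|$, which is $2\rho$-Lipschitz.

Let $v$ be a unit vector orthogonal to the differences of the queries. Since $d\ge3$, there is a unit $e'\perp u$ at angle $0.1$ from $e$. One of $e,e'$, say $n_0$, has distance at least $0.04$ from $\mathbb Rv$.

By the intermediate value theorem, some $n=n_0-su$ with $0\le s\le0.02$ has $f(n)=-c_1\delta=-5\rho^2$. By (6), one of the vectors $n'=n\pm v/10$ has $f(n')\ge5\rho^2$. Set $\theta_0=e+n$ and $\theta_1=e+n'$.

Let $z_i=\operatorname{proj}_{Q_i}\theta_i$ and $\nu_i=\theta_i-z_i$. The vectors $\nu_0,\nu_1$ are within $2\rho$ of $n,n'$ respectively, so $f(\nu_0)<0<f(\nu_1)$. Also $\|\nu_i-e\|\le\frac14$. Hence $\langle\nu_i,\cdot\rangle$ is at most $\frac58$ on $\frac12\mathcal B$ and at least $\frac34$ at $e$. Therefore $z_i$ maximizes this functional over $\mathcal K$, and $z_i=\operatorname{proj}_{\mathcal K}\theta_i$.

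Lemma 1 now applies, with path length at most $2\delta T\le P$. Since $\operatorname{dist}(Q_0,Q_1)\ge\rho/2$, one of the two adversaries forces $\mathbb E\,\mathrm{Err}\ge\rho T/4$. □

## 5 $\lceil d/2\rceil+1$ point feedback

Set
$$k_0=\lceil d/2\rceil+1,\qquad M=5+4d+7\sqrt{L/\mu},\qquad\delta(\rho)=\frac{\rho^2}{D+G/L},\qquad R_j=2^{-j}D.$$

---

**Algorithm 1** Tracking by elimination

**Input:** Depth $J$ and block length $N$. Repeat Track$(0,0)$ until round $T$.

**Track$(x,j)$**
1. Compute $x'=\text{Zoom}(x,R_j)$, then play $x$ until this step has taken exactly $N$ rounds.
2. If $j<J$, call Track$(x',j+1)$ twice.

**Zoom$(x,R)$**
1. Set $\rho=R/(2M+4)$ and take a maximal $\rho$-separated subset of $\mathcal K\cap\mathcal B(x,R)$.
2. While two remaining points $a,a'$ are at least $M\rho$ apart, delete the one rejected by Duel$(a,a',\rho)$.
3. Return a remaining point.

**Duel$(a,a',\rho)$**
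1. Set $\delta=\delta(\rho)$ and $A=(\mathcal K\cap\mathcal B(a,\rho))+\delta\mathcal B$. Define $A'$ from $a'$ in the same way.
2. Take the points $y_i$ and sets $S_i$ given by Lemma 4, and query the points $\bar y_i=\operatorname{proj}_{\mathcal K}y_i$.
3. For one index $i$ with the largest loss, remove $S_i$ from the set containing it.
4. If $A$ has volume below $\operatorname{vol}(\delta\mathcal B)$, reject $a$. If $A'$ does, reject $a'$. Otherwise return to step 2.

---

Unused queries repeat one of the chosen points. Duel discards one of two distant regions, Zoom halves the radius of uncertainty, and Track revisits each scale at a frequency inversely proportional to its radius.

We first construct the queries of a duel, using a quantitative Radon partition read from a Gale diagram. Using comparisons on a small sample to eliminate many candidates resembles the method of Kane et al. [2017]. Property (7) below is a non-concentration condition of the kind used by Kleinbock and Margulis [1998].

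**Lemma 4.** Let $A,A'$ be Borel subsets of a ball $B_0$, each of volume at least $\omega\operatorname{vol}B_0$, where $0<\omega\le\exp(-4)$. Suppose that $\operatorname{dist}(A,A')>d\max(\operatorname{diam}A,\operatorname{diam}A')$. Then there are at most $k_0$ points $y_i$, and Borel sets $S_i\ni y_i$, such that:

1. Each $S_i$ lies in $A$ or in $A'$, and has at least a fraction $\exp(-C\sqrt{\log(1/\omega)})$ of that set's volume. Both $A$ and $A'$ occur.
2. For every affine $\lambda$ that is nonnegative on $A\cup A'$, every $i$ and every $x\in S_i$,
$$\lambda(y_i)\le\lambda(x)+\tfrac12\max_j\lambda(y_j).$$

*Proof.* Put $\gamma=1/\sqrt{\log(1/\omega)}\le\frac12$ and $n=d+1$.

*Step 1: pass to measures that avoid thin slabs.* Over convex bodies $E$, the ratio $\operatorname{vol}(A\cap E)/\operatorname{vol}(E)^\gamma$ is bounded. Choose $E$ attaining at least half its supremum. Let $\nu$ be the uniform distribution on $A\cap E$, and let $X$ be the closure of this set.

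Comparison with $B_0$ shows that $f=\operatorname{vol}(A\cap E)/\operatorname{vol}A$ satisfies $f^{1-\gamma}\ge\omega^\gamma/2$. Thus $f\ge\frac14\exp(-2/\gamma)$.

For a nonzero affine $\psi$ and $t<\frac12$, the slab $\{|\psi|\le t\max_E|\psi|\}$ contains at most a fraction $4dt$ of $E$. Indeed, if the slab meets $E$, the range of $\psi$ on $E$ has length at least $\frac12\max_E|\psi|$. Moreover, every hyperplane section of $E$ has area at most $d\operatorname{vol}E$ divided by the width of $E$ across it, as one sees by taking cones over the section. Comparing $E$ with its intersection with the slab gives
$$\nu\{|\psi|\le t\max_X|\psi|\}\le2(4dt)^\gamma.\tag{7}$$
Define $E',\nu',X'$ from $A'$ in the same way.

*Step 2: choose a well-conditioned sample.* For $n$ points, consider the absolute determinant of their lifts $(1,x)$. Let $\Delta>0$ be its maximum over $X\cup X'$, attained at $w_1,\dots,w_n$. By Cramer's rule, each point of $X\cup X'$ has barycentric coordinates in $[-1,1]^n$ with respect to the $w_l$.

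If all the $w_l$ were in $X$, every point of $X'$ would be within $d\operatorname{diam}X$ of $w_1$, contrary to the hypothesis. The same argument applies to $X'$. So $X$ and $X'$ contain $n_0\ge1$ and $n_1\ge1$ of the $w_l$ respectively.

Draw independent points $x_i\sim\nu$ for $i\in I$ and $x_i\sim\nu'$ for $i\in I'$, where $|I|=n_0+1$ and $|I'|=n_1+1$. Let $\Delta_{ij}$ be the absolute determinant of the sample with $x_i$ and $x_j$ omitted.

For $i\in I$ and $j\in I'$, we reach this determinant by replacing the $w_l$ one at a time with samples from the same set. The signed determinant is affine in each point. So by (7), each replacement retains a fraction $t$ of its absolute value, except with probability $2(4dt)^\gamma$. Take $t=\exp(-C/\gamma)$ with $C$ large, and put $\sigma=t^n$. With probability at least $\frac23$,
$$\Delta_{ij}\ge\sigma\Delta\qquad\text{for all }i\in I,\ j\in I'.\tag{8}$$

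Partition $[-1,1]^n$ into at most $(3/s)^n$ cubes of side at most $s=\sigma^2/(10n^2k_0)$. Let $S_i$ consist of the points of $A\cap E$ (or of $A'\cap E'$, if $i\in I'$) whose coordinates lie in the same cube as those of $x_i$. With probability at least $\frac23$, every $S_i$ has mass at least $(s/3)^n/(3(n+2))$ under its distribution.

Fix a sample satisfying both events. Then all the $S_i$ have the required volume.

*Step 3: find a small side of a Radon partition.* The affine dependencies of the $n+2$ sample points form a plane. Write them as $(\langle q,g_i\rangle)_i$ with $q,g_i\in\mathbb R^2$. The minors of a kernel are proportional to the complementary minors of the matrix, so $|\det(g_i,g_j)|$ is proportional to $\Delta_{ij}$.

Choose coordinates in which a pair with the largest minor is the standard basis. Then $\|g_i\|\le\sqrt2$ for all $i$. By (8), $|\det(g_i,g_j)|\ge\sigma$ for $i\in I$ and $j\in I'$.

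Let $U$ be the set of unit $q$ with $|\langle q,g_i\rangle|<\sigma/3$ for some $i\in I$, and define $U'$ from $I'$. These sets are open and nonempty. They are disjoint, since a common point would give $|\det(g_i,g_j)|<2\sqrt2\sigma/3<\sigma$. As the circle is connected, the complement $Z$ of $U\cup U'$ is nonempty. It is also compact and symmetric.

For $q\in Z$, let $\mathrm{Pos}(q)$ and $\mathrm{Neg}(q)$ be the sets of indices with positive and negative coefficients. Both are nonempty, because the coefficients sum to zero. Since $n+2\le2k_0+1$, the set $Z$ is covered by the two nonempty compact sets
$$Z_+=\{q\in Z:|\mathrm{Pos}(q)|\le k_0\},\qquad Z_-=-Z_+.$$
Take $q_+\in Z_+$ and $q_-\in Z_-$ at least angular distance. The open arc between them, possibly empty, misses $Z$. It therefore lies in $U$ or in $U'$, and by symmetry we may assume it lies in $U'$. Then each index of $I$ has the same sign at $q_+$ and $q_-$.

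Put $Y_+=\mathrm{Pos}(q_+)$ and $Y_-=\mathrm{Neg}(q_-)$, so that $Y_+\cap I$ and $Y_-\cap I$ partition $I$. We claim that one of $Y_\pm$ has fewer than $k_0$ elements or meets both $I$ and $I'$.

Suppose not. Then one of them lies in $I$. It cannot equal $I$, because its dependency would then give a common point of $\operatorname{conv}A$ and $\operatorname{conv}A'$, which the separation hypothesis excludes. So the other also meets $I$, and hence lies in $I$. This gives $|I|\ge2k_0$ and $|I'|\le1$, contradicting $n_1\ge1$.

Adding one index if necessary, we obtain a set $Y$ of at most $k_0$ indices that meets both $I$ and $I'$. It contains one whole side of a dependency whose coefficients all have absolute value in $[\sigma/3,\sqrt2]$. The points of the lemma are $y_i=x_i$ for $i\in Y$.

*Step 4: bound the oscillation.* Let $\Lambda=\max_{i\in Y}\lambda(x_i)$. Applying $\lambda\ge0$ to the dependency gives $\lambda(x_i)\le5k_0\Lambda/\sigma$ for every sample point. By (8) and Cramer's rule, each $w_l$ is an affine combination of $n$ sample points, with coefficients of size at most $1/\sigma$. So $0\le\lambda(w_l)\le5nk_0\Lambda/\sigma^2$. Within one cube, $\lambda$ therefore varies by at most $ns\cdot5nk_0\Lambda/\sigma^2=\Lambda/2$. □

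The sampling only proves existence. The algorithm fixes one valid choice for each pair $A,A'$, and is deterministic.

**Lemma 5.** Let $a,a'\in\mathcal K$ and $0<\rho\le D$ satisfy $\|a-a'\|\ge M\rho$. Then Duel$(a,a',\rho)$ takes at most $\exp(C\sqrt{\log(2D/\rho)})$ rounds, and each query is within $2\rho$ of $a$ or $a'$. If all minimizers during the duel lie within $\delta(\rho)$ of one point $z\in\mathcal K\cap\mathcal B(a,\rho)$, then $a$ is not rejected. The same holds with $a'$ in place of $a$.

*Proof.* We have $\delta\le\rho$ and $G\delta\le L\rho^2$. The sets $A,A'$ lie within $2\rho$ of $a,a'$ respectively, and so do their projections onto $\mathcal K$. Their distance exceeds $4d\rho$. Thus Lemma 4 applies with $B_0=2D\mathcal B$ and $\omega=\min\{\exp(-4),(\delta/2D)^d\}$.

Each round multiplies $\operatorname{vol}A\cdot\operatorname{vol}A'$ by at most $1-\exp(-C\sqrt{\log(1/\omega)})$. Before each round, this product is at least $\omega^2(\operatorname{vol}B_0)^2$. The bound on the number of rounds follows.

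For the last claim, we show that no point of $\mathcal B(z,\delta)\subseteq A$ is ever removed. Suppose that the removed set $S_i$ contains such a point $x$. Let $\ell$ be the current loss and $x^*$ its minimizer, and put
$$\lambda_0(y)=\langle\nabla\ell(x^*),y-x^*\rangle,\qquad\lambda=\lambda_0+G\delta,\qquad H=\ell(\bar y_i)-\ell(x^*).$$
By optimality $\lambda_0\ge0$ on $\mathcal K$, so $\lambda\ge0$ on $A\cup A'$. Also $\lambda(x)\le3G\delta$. Since $\bar y_i$ has the largest loss, convexity gives $\lambda(y_j)\le H+2G\delta$ for every $j$. Lemma 4 now yields
$$\lambda_0(\bar y_i)\le\lambda(y_i)\le H/2+4G\delta.$$
As $\|\bar y_i-x^*\|\le4\rho$, smoothness gives $H\le H/2+4G\delta+8L\rho^2$. Hence $H\le24L\rho^2$.

However, some query comes from $A'$, and it is at least $(M-4)\rho$ from $x^*$. Strong convexity gives $H\ge\mu(M-4)^2\rho^2/2>24L\rho^2$, a contradiction. □

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $k\ge\lceil d/2\rceil+1$ and $1/T\le P\le T$. Run Algorithm 1 with $J=\lceil\frac12\log_2(T/P)\rceil$ and $N=\lceil\exp(C\sqrt{J+1})\rceil$, for a sufficiently large $C$. Against every completely adaptive adversary with budget $P$,
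$$\frac{\mathrm{Reg}}G\le\mathrm{Err}\le\sqrt{TP}\,\exp\!\Big(C'\sqrt{\log(2T/P)}\Big),$$
where $C'$ depends only on $d,\mu,L,G,D$. For $P=0$, a deterministic variant has $\mathrm{Err}\le C'$.

*Proof.* The separated set in Zoom$(x,R_j)$ has at most $(4M+9)^d$ points. By Lemma 5, the call takes at most $\exp(C\sqrt{j+1})\le N$ rounds. Its queries lie in $\mathcal B(x,2R_j)$ and its output lies in $\mathcal B(x,R_j)$. By downward induction on $j$, all queries of Track$(x,j)$, including those of its descendants, lie in $\mathcal B(x,2R_j)$.

Write $\rho_j=R_j/(2M+4)$. Say that a call of Track at depth $j$ is *calm* if the path length between its first and last rounds is at most $\delta(\rho_j)=cR_j^2$. Here its rounds include those of its descendants and are truncated at $T$.

We claim that if all proper ancestors of Track$(x,j)$ are calm, then all minimizers during it lie in $\mathcal B(x,R_j)$. This holds at depth $0$. Suppose it holds for a calm call, and let $z$ be the minimizer in that call's first round. Some point of the separated set is within $\rho_j$ of $z$, and it survives by Lemma 5. So the output $x'$ is within $(M+1)\rho_j$ of $z$. It is therefore within $(M+2)\rho_j=R_{j+1}$ of every minimizer during the call, which proves the claim for both children.

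Each round of a call covered by the claim contributes at most $3R_j$ to $\mathrm{Err}$. We split the rounds into two classes.

- *Rounds inside a non-calm call whose proper ancestors are all calm.* These calls are disjoint in time. One at depth $j$ lasts fewer than $2^{J-j+1}N$ rounds, so it contributes at most $6NR_j^2/R_J$. It also uses path length more than $cR_j^2$. Together these calls contribute at most $CNP/R_J$.
- *The remaining rounds.* Each belongs to step 1 of a call whose proper ancestors are all calm. Within one root call, they contribute at most $\sum_{j\le J}2^j\cdot3NR_j=3DN(J+1)$. There are at most $1+T/(2^JN)$ root calls.

Adding the two classes,
$$\mathrm{Err}\le3DN(J+1)+3(J+1)TR_J+CNP/R_J.$$
Since $R_J$ has order $\sqrt{P/T}$ and $TP\ge1$, this is the stated bound.

For $P=0$, start at $x=0$ and run Zoom once at each depth $j=0,1,2,\dots$, passing each output to the next call. Pad the call at depth $j$ to $\lceil\exp(C\sqrt{j+1})\rceil$ rounds. The error is at most $\sum_j3R_j\lceil\exp(C\sqrt{j+1})\rceil$, which is finite. □

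## 6 A fixed minimizer with few queries per round

Theorem 3 does not extend to all $k\ge2$. When $k$ is small, a stationary minimizer can be hidden among the vertices of a neighborly polytope. Our polytope combines moment curves [Gale, 1963] through several hash coordinates, an idea of Kalai and Wigderson [2008]. We need a version with quantitative margins. In this section $k\ge2$, $d\ge8k^2$ and $m=d-1$.

**Lemma 6.** For every $N\ge k^2$, there are points $a_1,\dots,a_N$ in the unit ball of $\mathbb R^m$ such that, with $\sigma=cN^{-32k^2/d}\le1$:

1. For each nonempty index set $S$ with $|S|\le k$, some $1$-Lipschitz affine function $\lambda_S$ vanishes at $a_s$ for $s\in S$ and is at least $\sigma$ at the other points.
2. Each $a_s$ is at distance at least $\sigma$ from the linear span of any $k^2-1$ others.

*Proof.* Put $q=\lfloor m/(4k)\rfloor$ and $p=\lfloor m/2\rfloor$. Then $q\ge d/(8k)$, $p-k^2\ge d/4$ and $2kq+p\le m$.

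For $x\in[0,1]$ we have $\int_0^1|u-x|^{-1/2}\,du<3$. By Markov's inequality, for each $\xi'\in[0,1]^q$ the set of $\xi\in[0,1]^q$ with $\prod_l|\xi_l-\xi_l'|<(3^qN)^{-2}$ has volume below $1/N$. So we can greedily choose $\xi^1,\dots,\xi^N$ with
$$\prod_l|\xi^s_l-\xi^{s'}_l|\ge(3^qN)^{-2}\qquad\text{for all }s\ne s'.$$

Let the first $2kq$ coordinates of $a_s$ be $(\xi^s_l)^j$, for $l\le q$ and $1\le j\le2k$. The polynomial $\sum_l\prod_{s\in S}(\xi_l-\xi_l^s)^2$ is affine in these coordinates, has bounded coefficients, and vanishes on $S$. By the AM–GM inequality, it is at least $(3^qN)^{-4k/q}\ge cN^{-32k^2/d}$ at every other point.

Draw the next $p$ coordinates of each $a_s$ independently and uniformly from the unit ball of $\mathbb R^p$, and set any remaining coordinates to zero. For $t\le1$, such a vector is within $t$ of a given subspace of dimension below $k^2$ with probability at most $Ct^{d/4}$. A union bound over at most $N^{k^2}$ choices gives an outcome satisfying the second property with margin $cN^{-4k^2/d}$. Finally, rescale the points and the affine functions by constants. □

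**Lemma 7.** Let $V\subset\mathbb R^m$ be a subspace of dimension at most $k-1$, and put $\Lambda=6k^2/\sigma^2$. There are $w\in V$ and a set $X$ of at most $k^2$ indices with the following property. For each $s\notin X$, some $\vartheta_s$ satisfies $\operatorname{proj}_V\vartheta_s=w$ and
$$\|\vartheta_s\|\le\Lambda,\qquad\langle\vartheta_s-a_s,\,a_j-a_s\rangle\le0\quad\text{for all }j.\tag{9}$$

*Proof.* Put $\tau=\sigma/(2k^2)$. Call a set $S$ of at most $k$ indices *bad* if $U_S=\operatorname{span}\{a_s:s\in S\}$ contains a unit vector at distance less than $\tau$ from $V$.

There cannot be $k$ disjoint bad sets. Otherwise, the projections of their $k$ unit vectors onto $V$ would be linearly dependent. Some combination of these vectors, with largest coefficient of absolute value $1$, would then have norm below $k\tau$. Expanded in the points $a_s$, this combination has at most $k^2$ terms and a coefficient of size at least $1/k$. By Lemma 6 its norm is at least $\sigma/k=2k\tau$, a contradiction.

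Let $X$ be the union of a maximal family of disjoint bad sets. For $s\notin X$, let $C_s$ be the projection onto $V$ of the convex set of vectors satisfying (9). By Helly's theorem in $V$, it suffices to show that any $k$ or fewer of the $C_s$ have a common point.

Let $S$ be such a set of indices. It is not bad, so $\|\operatorname{proj}_{V^\perp}u\|\ge\tau\|u\|$ on $U_S$. Taking adjoints, for each $s\in S$ there is $\zeta_s\in V^\perp$ with $\operatorname{proj}_{U_S}\zeta_s=a_s$ and $\|\zeta_s\|\le1/\tau$. Set
$$\vartheta_s=\zeta_s-\frac2{\tau\sigma}\nabla\lambda_S.$$
Its norm is at most $\Lambda$, and its projection onto $V$ is the same for all $s\in S$. Moreover,
$$\langle\vartheta_s-a_s,a_j-a_s\rangle=\langle\zeta_s-a_s,a_j-a_s\rangle-\frac2{\tau\sigma}\lambda_S(a_j).$$
For $j\in S$, both terms vanish. For $j\notin S$, the right side is at most $2/\tau-2/\tau=0$. □

**Theorem 4.** Let $k\ge2$ and $d\ge8k^2$. For every $T$, there is a standard body on which every algorithm has
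$$\mathbb E\,\mathrm{Reg}\ge c\,T^{1-192k^2/d}$$
against some completely adaptive adversary with $P=0$ and losses (1).

*Proof.* Take $N=2k^2T+2$ and $\rho=1/(4\Lambda)$. Fix a unit vector $e$ and identify $e^\perp$ with $\mathbb R^m$. Put $z_s=e+\rho a_s$ and $\mathcal K=\operatorname{conv}(\frac12\mathcal B\cup\{z_1,\dots,z_N\})$.

In round $t$, let $V_t$ be spanned by the projections onto $e^\perp$ of the differences of the queries. Take $w_t$ and $X_t$ from Lemma 7. Adversary $s$ uses $\theta=2e+\rho\vartheta_s$ if $s\notin X_t$, and $\theta=z_s$ otherwise.

Its minimizer is always $z_s$. To check this in the first case, note that $\nu=\theta-z_s=e+\rho(\vartheta_s-a_s)$ is within $\frac12$ of $e$. So $\langle\nu,\cdot\rangle\le\frac34\le\langle\nu,z_s\rangle$ on $\frac12\mathcal B$. By (9), also $\langle\nu,z_j-z_s\rangle\le0$ for every $j$.

When $s\notin X_t$, the observed values are those of the loss (1) with $\theta=2e+\rho w_t$. Fix the player's seed, and consider the reference play in which it always receives these values. At least $N/2+1$ indices avoid all the sets $X_t$ of this play. Against each of these adversaries, the actual play equals the reference play.

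The points $z_s$ are at least $\rho\sigma$ apart. So every query is at distance at least $\rho\sigma/2$ from all but at most one of them. By strong convexity, the regret averaged over all $s$ is at least $T(\rho\sigma)^2/16\ge cT\sigma^6$. Average over the seed, choose the worst $s$, and substitute the value of $\sigma$. □
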